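# Statistical Mechanics of a Learner That Accepts Every Outlier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietrich and Opper compared a soft and a hard way of selecting informative examples from a training set with outliers, and favoured the soft one. We prove that the ranking is reversed when the clusters are sharp. Below an explicit number of examples, soft selection with the correct model and the correct prior accepts almost every outlier. Hard selection and plain maximum likelihood identify the outliers whenever any method can. We determine the phase diagram at all temperatures. Where only part of the outliers is accepted, a Sherrington–Kirkpatrick ground state enters the free energy and the replica symmetric prediction is wrong.

## 1. Introduction

A learner who knows that some of its examples are worthless will try to remove them. Dietrich and Opper [1] introduced a model of this task, in which examples from two Gaussian clusters are mixed with randomly labelled outliers. They proposed two strategies. *Soft selection* computes the most probable cluster centre and weights each example by the probability that it is informative. *Hard selection* computes the most probable set of informative examples. A replica symmetric calculation and simulations led them to prefer the soft strategy.

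Here we ask what the two strategies do when the clusters are so sharp that the outliers are easy to spot. One might expect them to agree. They do not. Suppose there are $\alpha N$ examples in dimension $N$, a fraction $p$ of them is informative, and the clusters have a small variance $1/\gamma$. Hard selection finds the outliers as soon as $\alpha\gg\gamma^{-2}$, which is the best possible order. Soft selection accepts nearly all of them until $\alpha=1/(p\gamma)$. The failure is caused by the prior, although the prior is correct.

The Bayes-optimal performance in this model is covered by Miolane's theorem on rank-one matrix estimation [2], and sharp recovery thresholds are known for related clustering problems [3]. These results do not describe the posterior mode. It is also known that in high dimension an example pulls its own cluster centre towards itself. This freezes Lloyd's algorithm [4] and can stall the EM algorithm [5], but those are local traps, from which a better search can escape. The failure studied here belongs to the global optimum under the true model. MacKay [6] stressed that a posterior mode can be unrepresentative in high dimension, while comparisons of soft and hard assignment usually find fault with the hard one (see e.g. [7]). We know of no earlier derivation of the threshold, the phase diagram or the spin glass structure given below.

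Section two defines the learning problem. Section three reduces the partition function to an optimization over subsets of examples, and section four treats the EM algorithm. Section five states and discusses the results. Their proofs are in the appendices.

## 2. The Learning Problem

There are $n=\lfloor\alpha N\rfloor$ examples $(\xi^\mu,S^\mu)$. Independently, each is informative ($V^\mu=1$) with probability $p=1/(1+e^\eta)$ and is otherwise an outlier ($V^\mu=0$). In the variables $x^\mu=\sqrt\gamma\,S^\mu\xi^\mu$, the model of [1] reads
$$x^\mu=\sqrt{\gamma/N}\,V^\mu B+w^\mu ,$$
where the $w^\mu$ are independent standard Gaussian vectors in $\mathbb R^N$. The centre $B$ is independent of $V$ and $w$, and $|B|^2/N\to1$ in probability. It may thus have fixed length, as in [1], or be drawn from the learner's standard Gaussian prior. We write $I$ for the set of informative examples and $[n]$ for the set of all examples.

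The learner knows $\gamma$ and $\eta$. Given an estimate $J$ of $B$, the log-odds that example $\mu$ is informative are
$$y_\mu(J)=\sqrt{\gamma/N}\,J\cdot x^\mu-\frac{\gamma}{2N}|J|^2-\eta .$$
We say that $J$ *accepts* the examples in $A(J)=\{\mu:y_\mu(J)>0\}$. Up to constants, the log-likelihood and the log-posterior are
$$\ell(J)=\sum_\mu\ln\left(1+e^{y_\mu(J)}\right),\qquad \mathcal L(J)=\ell(J)-\tfrac12|J|^2 .$$
Maximum likelihood maximizes $\ell$, and soft selection maximizes $\mathcal L$. Hard selection accepts the set of examples that has the largest posterior probability of being $I$, and then estimates $B$ by the conditional mean. An example is *misassigned* if it is an accepted outlier or a rejected informative example.

As in [1], we put $R=J\cdot B/N$ and $Q=|J|^2/N$, and measure the error by $\Delta=|J-B|^2/N$. The natural parameters are
$$a=p\alpha\gamma,\qquad \nu=e^\eta,\qquad \lambda=\alpha\gamma=(1+\nu)a .$$

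Throughout, $\eta$ is fixed and $\gamma\ge1$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$ at fixed $\alpha,\gamma$. In the *sharp limit* we then let $\gamma\to\infty$, with $a$ fixed or converging to a positive number. A quantity is $o(1)$ in this limit if, for each $\varepsilon>0$ and all sufficiently large $\gamma$, its modulus is w.h.p. below $\varepsilon$. Constants $C,c'>0$ depend only on $\eta$, except in the sharp limit, where they may depend on the other fixed parameters. Since $N\to\infty$ comes first, we absorb the vanishing difference between $\gamma|I|/N$ and $a$ in the error terms.

## 3. Analysis by Statistical Mechanics

Following [1], we introduce a temperature $T=1/\beta$. For $T>0$, let $J_T$ be drawn from the density proportional to $e^{\mathcal L/T}$, and set
$$\psi_T=\frac TN\ln\left[(2\pi T)^{-N/2}\int e^{\mathcal L(J)/T}dJ\right].$$
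This is minus the free energy, up to a constant. Soft selection is the case $T=0$, where $J_0$ maximizes $\mathcal L$ and $\psi_0=\mathcal L(J_0)/N$. The case $T=1$ is Gibbs learning from the true posterior.

For a set $A$ of examples define
$$s=\frac\gamma N|A|,\qquad r=\frac\gamma N|A\cap I|,\qquad v_A=\frac{\sqrt\gamma}{N}\sum_{\mu\in A}x^\mu,\qquad J_A=\frac{\sqrt N\,v_A}{1+s},$$
$$G_T(A)=\frac{N|v_A|^2}{2(1+s)}-\frac{NT}2\ln(1+s)-\eta|A| .$$
Completing the square gives
$$\mathcal L_A(J):=\sum_{\mu\in A}y_\mu(J)-\tfrac12|J|^2=G_0(A)-\frac{1+s}2|J-J_A|^2 .\tag{1}$$
The posterior probability of $I=A$ is proportional to $\int e^{\mathcal L_A}dJ$. Hard selection therefore maximizes $G_1$ and returns $J_A$. Also, $0\le\ln(1+e^y)-\max(y,0)\le\ln2$ implies
$$\max_A\mathcal L_A(J)=\mathcal L_{A(J)}(J)\le\mathcal L(J)\le\mathcal L_{A(J)}(J)+n\ln2 .\tag{2}$$

**Lemma 1.** *For all data and all $T\ge0$,*
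$$0\le N\psi_T-\max_AG_T(A)\le(1+T)\,n\ln2 .$$
*With conditional probability at least $1-2^{-n}$, we have $G_T(A(J_T))\ge\max_A G_T(A)-(1+2T)\,n\ln2$. Moreover $|J_0-J_{A(J_0)}|^2\le2n\ln2$.*

*Proof.* The statements for $T=0$ follow from (1) and (2). For $T>0$, (1) gives $(2\pi T)^{-N/2}\int e^{\mathcal L_A/T}dJ=e^{G_T(A)/T}$. By (2), the normalized partition function is at least $e^{\max G_T/T}$, and the region $\{A(J)=A\}$ contributes at most $2^{n/T}e^{G_T(A)/T}$. Now sum over all sets, or over those that violate the asserted inequality. ∎

Let $X$ and $W$ be the matrices with rows $x^\mu$ and $w^\mu$, and define
$$\Xi=\frac{XX^{\top}}N-\mathrm{Id}-\frac\gamma NVV^{\top},\qquad \epsilon=\frac{a+\sqrt a}{\sqrt\gamma},\qquad F_T(r,s)=\frac{s+r^2}{1+s}-T\ln(1+s).$$

**Lemma 2.** *W.h.p. $\|\Xi\|\le C\epsilon$ and, uniformly in $A$,*
$$|v_A|^2=s+r^2+\frac\gamma N1_A^{\top}\Xi\,1_A,\qquad \frac{v_A\cdot B}{\sqrt N}=r+O(\epsilon),\tag{3}$$
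$$\frac2NG_T(A)=F_T(r,s)+O\!\left(\frac{a\epsilon}{1+a}+\frac a\gamma\right).\tag{4}$$

*Proof.* W.h.p. $|WB|\le2\sqrt{nN}$. The singular values of $W/\sqrt N$ obey the standard Gaussian bounds [8], so w.h.p. $\|WW^\top/N-\mathrm{Id}\|\le3(\sqrt\alpha+\alpha)$. Expanding $XX^\top$, the cross terms contribute at most $4\lambda/\sqrt\gamma$ to $\|\Xi\|$, and the contribution of $|B|^2/N-1$ vanishes as $N\to\infty$. This bounds $\|\Xi\|$.

The first relation in (3) is an identity. In the second, the noise term is at most $2\lambda/\sqrt\gamma$ by the Cauchy–Schwarz inequality. Finally, (4) follows from $s\le\lambda$. ∎

The leading order is thus decided by $F_T$ on the region $0\le r\le a$, $0\le s-r\le\nu a$.

The next order involves a lattice gas version of the Sherrington–Kirkpatrick model [9, 10]. For $c>0$ and $u\in\{0,1\}^m$, let
$$K_m(u)=\sqrt c\sum_ig_iu_i+\frac1{\sqrt{2m}}\sum_{i,j}g_{ij}u_iu_j ,$$
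where all the $g$'s are independent standard Gaussians. Its ground state energy at density $\rho$ is
$$e_c(\rho)=\lim_{m\to\infty}\frac1m\mathbb E\max_{\sum u_i=\lfloor\rho m\rfloor}K_m(u).$$
Let $\phi$ be the standard normal density and $t_\rho$ its upper $\rho$-quantile. The replica symmetric approximation to $e_c$ is $\bar e_c(\rho)=\sqrt{c+\rho}\,\phi(t_\rho)$.

**Lemma 3.** *The limit exists uniformly in $\rho$, is continuous, and vanishes at $\rho=0$ and $\rho=1$. For $0<\rho<1$,*
$$\sqrt c\,\phi(t_\rho)\le e_c(\rho)<\bar e_c(\rho).$$

The proof is in Appendix B.

We shall compare $\psi_T$ with the replica symmetric expression of [1, Appendix A]. With $q=Q-Tz$ and the usual extremization, it reads
$$\bar\psi_T=\sup_{R^2<Q}\ \inf_{0<z\le Q/T}\left\{\frac{Q-R^2}{2z}+\frac T2\ln z-\frac Q2+\alpha\,\mathbb E\,\Lambda\!\left(\gamma VR+\sqrt{\gamma q}\,g-\frac{\gamma Q}2-\eta\right)\right\}.\tag{5}$$
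Here $V$ is Bernoulli($p$), $g$ and $g'$ are independent standard Gaussians, and
$$\Lambda(h)=T\ln\mathbb E_{g'}\left(1+e^{h+\sqrt{\gamma Tz}\,g'}\right)^{1/T}.$$
The additive constant in (5) is chosen so that it is exact at $\alpha=0$. For $T=0$, the variable $z$ ranges over $(0,\infty)$, and we use the exact Laplace limit $\Lambda(h)=\max_y[\ln(1+e^{h+y})-y^2/(2\gamma z)]$.

## 4. The EM Algorithm

In [1], soft selection is implemented by the EM algorithm, which alternates between computing the weights $1/(1+e^{-y_\mu})$ and forming a weighted Hebbian sum. No step decreases $\mathcal L$ [11]. If all weights start at one, the first iterate is the plain Hebbian vector $J_{[n]}$. By (1) and (2), all iterates then satisfy
$$\mathcal L(J)\ge G_0([n]).\tag{6}$$
We will see that for $a<1$, condition (6) alone forces $J$ to accept nearly everything.

The reason can be read off from $F_T$. To leading order, adding an outlier to the correct set changes $G_T$ by
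$$\frac\gamma2\,\partial_sF_T(a,a)=\frac\gamma2\,\frac{1-a-T}{1+a}.$$
The term $1$ is the gain from fitting the outlier's own noise. The term $-a$ is the penalty for its misfit, and $-T$ comes from the loss of posterior volume. At $T=1$ the first and last terms cancel. At $T=0$ the outlier is profitable whenever $a<1$.

The task itself is computationally easy once the self-overlap is subtracted, as in [3]. Accept $\mu$ if $x^\mu\cdot\sum_{\mu'}x^{\mu'}/N>1+a/2$. The left side equals $1+V^\mu\gamma|I|/N+(\Xi1_{[n]})_\mu$. By Lemma 2 and Markov's inequality, this rule w.h.p. misassigns at most $C(\epsilon/a)^2n$ examples.

## 5. Results and Discussion

### 5.1 Soft Selection

**Theorem 1.** *The following hold w.h.p.*

*(i) If $a<1$, soft selection rejects at most $Cn/[(1-a)\sqrt\gamma]$ examples. The same is true of every $J$ satisfying (6).*

*(ii) If $a>1$, soft selection misassigns at most $Can/[(a-1)\sqrt\gamma]$ examples.*

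*In the sharp limit with $a$ fixed, its error is*
$$\Delta=1-\frac{2a}{1+\lambda}+\frac{\lambda+a^2}{(1+\lambda)^2}+o(1)\quad(a<1),\qquad \Delta=\frac1{1+a}+o(1)\quad(a>1).$$

Below the threshold, soft selection therefore performs like the Hebb rule with no selection at all. For $p<1/2$ and $a<(1-2p)/(2-p)$, the limiting error exceeds $1$, which is the error of the estimate $J=0$.

One may try to repair this by tuning the prior. Let $\mathcal M$ be the set of vectors $J$ that maximize $\ell$ on their own sphere $\{J':|J'|=|J|\}$. It contains the posterior modes for all rotation invariant priors, including priors chosen after seeing the data.

**Theorem 2.** *Fix $a<1$. In the sharp limit,*
$$\inf_{J\in\mathcal M}\Delta=1-\max\left\{\frac{pa}{1+pa},\ \frac{2a-1}{a(1+a)}\right\}+o(1).$$
*The limit is strictly larger than $1/(1+a)$.*

So no isotropic prior lets soft selection reach the error $1/(1+a)$. This contrasts with log-concave regression, where a tuned loss and penalty attain the Bayes error [12]. It resembles the barrier for convex penalties found in [13], although no convexity is imposed here.

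### 5.2 Hard Selection

**Theorem 3.** *Let $\delta=\gamma^{-1/2}+(a\gamma)^{-1/2}$. W.h.p., hard selection and maximum likelihood each misassign at most $C\delta n$ examples. In the sharp limit, hard selection has $\Delta=1/(1+a)+o(1)$ for every $a>0$.*

*If $B$ is drawn from the prior, then as $N\to\infty$ every method has mean error at least $1/(1+a)$, and misassigns an expected fraction of at least*
$$\tfrac12\min(p,1-p)\exp\left[-\frac{\gamma a}{2(1+a)}\right].$$

We have $\delta\to0$ exactly when $\gamma a/(1+a)\to\infty$. Hence hard selection and maximum likelihood achieve a vanishing fraction of mistakes whenever any method does. Throughout the range $\gamma^{-2}\ll\alpha\le(1-\varepsilon)/(p\gamma)$, they reject almost all outliers and soft selection accepts almost all of them. The only difference between soft selection and maximum likelihood is the correct prior.

### 5.3 Finite Temperature and Replica Symmetry

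**Theorem 4.** *Fix $a>0$ and $T\ge0$, with $(a,T)\ne(1,0)$ and $T\ne a/\ln(1+a)$. In the sharp limit, $J_T$ accepts the following fractions, up to $o(1)$.*

| Temperature | Informative examples | Outliers |
|---|---|---|
| $T\le\dfrac{1-a^2}{1+\lambda}$ | $1$ | $1$ |
| $\dfrac{1-a^2}{1+\lambda}<T<1-a$ | $1$ | $\rho_*=\dfrac{(1+a)(1-a-T)}{\nu aT}$ |
| $1-a\le T<\dfrac a{\ln(1+a)}$ | $1$ | $0$ |
| $T>\dfrac a{\ln(1+a)}$ | $0$ | $0$ |

The window of correct selection shrinks to the point $T=1$ as $a\to0$. With few examples, any cooling of the posterior admits outliers, and any heating rejects everything.

The leading order fixes how many outliers are accepted in the second phase, but not which ones. At $(a,T)=(1,0)$ it does not even fix their number. In both cases the next order is a spin glass problem.

**Theorem 5.** *The following hold in the sharp limit.*

*(a) Fix $(a,T)$ with $T\ge 0$ in the second phase of Theorem 4. Put $s_*=a+\nu a\rho_*$ and $c=(1+a)/\nu$. Then*
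$$\psi_T=\frac12F_T(a,s_*)+\frac{(\nu a)^{3/2}\,e_c(\rho_*)+o(1)}{(1+s_*)\sqrt\gamma}.$$

*(b) Let $T=0$ and $a=1+\sigma/\sqrt\gamma$ with $\sigma\in\mathbb R$ fixed. Then*
$$\psi_0=\frac12+\frac1{\sqrt\gamma}\left[\max_{0\le\rho\le1}\frac{\sigma+\nu^{3/2}e_{2/\nu}(\rho)}{2+\nu\rho}+o(1)\right].$$
*All maximizers lie in $(0,1)$, and the fraction of outliers accepted by soft selection is within $o(1)$ of the set of maximizers.*

*(c) In both cases there is $c'>0$ such that, for every sufficiently large $\gamma$, w.h.p. $\psi_T\le\bar\psi_T-c'/\sqrt\gamma$.*

Dietrich and Opper expected replica symmetry to be a good approximation because the student's model matches the teacher's. At $T=1$ the replica symmetric prediction is indeed a theorem [2]. But the second phase meets every temperature $0<T<1$, and part (b) covers $T=0$. Thus for every $\eta$ and every $T<1$, there are finite $\alpha$ and $\gamma$ at which (5) is false.

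Replica symmetry breaking below the Bayesian temperature is familiar for Ising variables [14], and the Sherrington–Kirkpatrick energy also appears as a correction term in graph cut problems [15]. Here it arises from a Gaussian prior and a smooth, correctly specified likelihood.

Our constants are not explicit, so the theorems make no numerical statement about the value $\gamma=10$ used in [1]. Theorem 3 concerns global optima, and we do not claim that the EM iteration for hard selection reaches its optimum. It would be interesting to locate the boundary of replica symmetry at moderate $\gamma$.

## Appendix A. Order parameters for soft and hard selection

We work on the event of Lemma 2 and write $b=s-r$. In the sharp limit, (3) shows that $J_A$ has
$$R=\frac r{1+s}+o(1),\qquad Q=\frac{s+r^2}{(1+s)^2}+o(1).\tag{A1}$$

**Proof of Theorem 1.** We have $F_0(r,r+b)=1+(r^2-1)/(1+r+b)$ and
$$\frac d{dr}F_T(r,r+b)=\frac{(1+r)^2+2rb-T(1+r+b)}{(1+r+b)^2}.\tag{A2}$$
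For $T=0$ this derivative is positive, and it is at least $c'$ when $r\ge a/2$. Hence
$$F_0(a,a+b)-F_0(r,r+b)\ge c'(a-r).\tag{A3}$$

If $a<1$, put $A^*=[n]$ and $b^*=\nu a$. If $a>1$, put $A^*=I$ and $b^*=0$. In either case
$$F_0(a,a+b^*)-F_0(a,a+b)=\frac{|a^2-1|\,|b-b^*|}{(1+a+b)(1+a+b^*)}\ge c'\frac{|a-1|}{1+a}|b-b^*|.$$

Let $J$ satisfy $\mathcal L(J)\ge G_0(A^*)$, as $J_0$ does. By (1) and (2), $G_0(A(J))\ge G_0(A^*)-n\ln2$. By (4), the value of $F_0$ at $A(J)$ falls short of its value at $A^*$ by at most $Ca/\sqrt\gamma$. Adding the last two displays gives
$$(a-r)+|b-b^*|\le\frac{Ca(1+a)}{|a-1|\sqrt\gamma}.$$
The left side is $\lambda/n$ times the size of the symmetric difference of $A(J)$ and $A^*$. This proves (i) and (ii). The formulas for $\Delta$ follow from (A1) and the last assertion of Lemma 1. ∎

**Proof of Theorem 3.** We may assume that $\delta$ is smaller than a suitable constant, since otherwise the bound $C\delta n$ is trivial. Note that $\epsilon=a\delta$ and $a/\gamma\le a^2\delta^2/(1+a)$. The error in (4) is therefore $O(a^2\delta/(1+a))$.

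Differentiating $F_1$ along the diagonal and then in $s$ gives
$$F_1(a,a)-F_1(r,s)=\int_r^a\frac{t\,dt}{1+t}+\int_r^s\frac{t+r^2}{(1+t)^2}\,dt .$$
For a maximizer of $G_1$, the left side is at most $Ca^2\delta/(1+a)$. The first integral is at least $a(a-r)/[2(1+a)]$, so $a-r\le Ca\delta$. In particular $r\ge a/2$. The second integrand is then at least $c'a/(1+a)$, so $s-r\le Ca\delta$. This bounds the number of mistakes, and (A1) gives $\Delta$.

For maximum likelihood, use (2) without the prior term. For nonempty $A$,
$$\frac2N\max_J\sum_{\mu\in A}y_\mu(J)=\frac{|v_A|^2}s-\frac{2\eta s}\gamma=1+\frac{r^2}s+O(a\delta).$$
Comparison with $A=I$ shows that the accepted set is nonempty and satisfies
$$(a-r)+\frac rs(s-r)=a-\frac{r^2}s\le Ca\delta .$$
Hence $a-r\le Ca\delta$. Then $r/s\ge p/2$, and so $s-r\le Ca\delta$.

For the lower bounds, first reveal $I$ to the learner. The posterior of $B$ is then Gaussian with mean $J_I$ and variance $1/(1+\gamma|I|/N)$ per coordinate. This gives the bound on the mean error.

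Next reveal all $V^\mu$ except $V^1$. Given the other examples, $x^1$ is either standard Gaussian, or Gaussian with mean $\sqrt{\gamma/N}J_{I\setminus\{1\}}$ and covariance $(1+O(\gamma/N))\mathrm{Id}$. The Kullback–Leibler divergence $D$ between these laws has mean tending to $\gamma a/[2(1+a)]$. By the Bretagnolle–Huber inequality [16], the two error probabilities of any test sum to at least $e^{-D}/2$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 4.** By Lemma 1 and (4), the pair $(r,s)$ of $A(J_T)$ maximizes $F_T$ up to $o(1)$. By compactness, it suffices to identify the unique exact maximizer.

At fixed $s$, the function $F_T$ increases strictly with $r$, so a maximizer has $r=\min(s,a)$. Along this path, $F_T=s-T\ln(1+s)$ for $s\le a$, while for $s>a$
$$\frac{dF_T}{ds}=\frac{1-a^2-T(1+s)}{(1+s)^2}.$$
If $T\le1$, the first piece increases strictly, and the sign of the derivative locates the maximizer in $[a,\lambda]$. It is $s=\lambda$ in the first phase, $s=(1-a^2)/T-1$ in the second, and $s=a$ otherwise.

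If $T>1$, the first piece is strictly convex and the second is strictly decreasing. The maximizer is then $s=a$ or $s=0$, according to the sign of $a-T\ln(1+a)$. ∎

**Proof of Theorem 2.** First let $J\in\mathcal M$ have $Q\in[Q_0,4]$, with $Q_0>0$ fixed. If $\vartheta$ is the angle between $J$ and $v_A$, then
$$\frac1N\sum_{\mu\in A}y_\mu(J)=\sqrt Q\,|v_A|\cos\vartheta-\frac{Qs}2+O(1/\gamma).$$
By (2) and (3), the set $A=A(J)$ maximizes
$$f_Q(r,s)=\sqrt{Q(s+r^2)}-Qs/2$$
up to $o(1)$, and $|v_A|(1-\cos\vartheta)=o(1)$.

Again a maximizer of $f_Q$ has $r=\min(s,a)$. On $r=s\le a$, the function increases strictly, because $(2s+1)^2>4(s+s^2)$ and $Q\le4$. On $r=a$ it is strictly concave in $s$. The unique maximizer thus has $r=a$ and $s+a^2=u(Q)$, where $u(Q)$ is the point of $[a+a^2,\lambda+a^2]$ nearest to $1/Q$.

By compactness, the approach to this maximizer is uniform in $Q\in[Q_0,4]$. In particular $\vartheta=o(1)$, and (3) gives $\Delta=d(Q)+o(1)$ uniformly, where
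$$d(Q)=1+Q-2a\sqrt{Q/u(Q)} .$$
We minimize $d$ over all $Q>0$.

- For $Q\le1/(\lambda+a^2)$, the minimum is $1-a^2/(\lambda+a^2)=1-pa/(1+pa)$.
- Between $1/(\lambda+a^2)$ and $1/(a+a^2)$, the function $d(Q)=1+(1-2a)Q$ is affine.
- Beyond $1/(a+a^2)$ it increases, because $a<1$.

The minimum is therefore the stated value, which is below $1$. Both $d(Q)$ and $\Delta+o(1)$ are at least $(\sqrt Q-1)^2$ for bounded $Q$, and $\Delta\ge1-o(1)$ for $Q>4$. So values of $Q$ outside $[Q_0,4]$ do not matter when $Q_0$ is small. Since $\mathcal M$ meets every sphere, the infimum is as claimed.

The strict inequality follows from $p<1$ and
$$\frac a{1+a}-\frac{2a-1}{a(1+a)}=\frac{(1-a)^2}{a(1+a)}>0 .\qquad∎$$

## Appendix B. Ground state of the lattice gas

We prove Lemma 3, using the Sudakov–Fernique inequality [17]. It states that if centred Gaussian vectors satisfy $\mathbb E(Y_i-Y_j)^2\le\mathbb E(Y'_i-Y'_j)^2$ for all $i,j$, then $\mathbb E\max Y\le\mathbb E\max Y'$.

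The covariance of $K_m$ is $m\theta(q)$, where $q=u\cdot u'/m$ and $\theta(q)=cq+q^2/2$. Let $M(m,j)$ be the expected maximum of $K_m$ on the slice $\sum u_i=j$.

*Existence.* We follow Guerra and Toninelli [18]. Suppose $j_1/m_1=j_2/m_2$. By convexity of $\theta$, the increments of $K_{m_1+m_2}$ on the product of the two slices dominate those of a sum of independent copies of $K_{m_1}$ and $K_{m_2}$. Hence
$$M(m_1+m_2,j_1+j_2)\ge M(m_1,j_1)+M(m_2,j_2).$$
The expected norms of $(g_i)$ and $(g_{ij})$ are $O(\sqrt m)$. It follows that $M(m,j)=O(m)$, that $|M(m,j)-M(m,j')|\le C\sqrt{m|j-j'|}$, and that deleting a bounded number of sites changes $M$ by $O(\sqrt m)$. Fekete's lemma gives convergence for rational $\rho$, and equicontinuity gives uniform convergence to a continuous limit.

The values at $\rho=0,1$ are clear. Occupying the sites with the largest $g_i$ gives the lower bound $\sqrt c\,\phi(t_\rho)$.

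*Strict upper bound.* We derive a one-step version of Guerra's bound [19] and perturb it around the symmetric solution, as in [20]. Write $\rho$ for $j/m$; all expressions below are continuous in $\rho$. Fix $0<d<\rho$ and $\kappa>0$, and put
$$q_0=\rho-d,\qquad \Theta=(\rho^2-q_0^2)/2,\qquad L=\lceil e^{m\kappa^2\Theta/2}\rceil .$$
For $u$ in the slice and $l\le L$, define, with independent standard Gaussians $\omega_l,h_i,h_i^l$,
$$Y(u,l)=K_m(u)+\sqrt{m\Theta}\,\omega_l,\qquad Y'(u,l)=\sum_i\left(\sqrt{c+q_0}\,h_i+\sqrt d\,h_i^l\right)u_i .$$
The mean squared increment of $Y'$ exceeds that of $Y$ by $m(\rho-q)^2$ if $l=l'$, and by $m(q-q_0)^2$ if $l\ne l'$. Since $\mathbb E\max_l\omega_l\sim\sqrt{2\ln L}$ as $m\to\infty$, we obtain
$$e_c(\rho)+\kappa\Theta\le\limsup_m\frac1m\mathbb E\max Y' .$$

Let $H=\sqrt{c+q_0}\,h+\sqrt d\,h'$, $\tau=\sqrt{c+\rho}\,t_\rho$ and $U=(H-\tau)_+$. For each $l$, the maximum of $Y'$ over $u$ is at most $\tau j$ plus the sum over sites of the corresponding variables $U$. Bound the maximum over $l$ by $\kappa^{-1}\ln\sum_le^{\kappa(\cdot)}$ and apply Jensen's inequality conditionally on the $h_i$. This yields
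$$e_c(\rho)\le\tau\rho+\frac1\kappa\mathbb E\ln\mathbb E_{h'}e^{\kappa U}-\frac{\kappa\Theta}2=\bar e_c(\rho)+\frac\kappa2\left(\mathbb E\operatorname{Var}_{h'}U-\Theta\right)+O(\kappa^2).\tag{B1}$$
Here we used $\tau\rho+\mathbb EU=\bar e_c(\rho)$. The remainder is uniform in $h$ because $U$ is $\sqrt d$-Lipschitz in $h'$.

Gaussian integration by parts gives
$$\mathbb E\operatorname{Var}_{h'}U=\int_0^d\mathbb P(H_1>\tau,\,H_2>\tau)\,dt ,$$
where $H_1,H_2$ are centred Gaussians with variance $c+\rho$ and covariance $c+\rho-t$. Write $H_{1,2}=H_+\pm H_-$, with $H_\pm$ independent and $\operatorname{Var}H_-=t/2$. The event $\{H_->\sqrt t,\ |H_+-\tau|<\sqrt t\}$ implies $H_1>\tau>H_2$, and for small $t$ it has probability at least $c'\sqrt t$.

The integrand is therefore at most $\rho-c'\sqrt t$. Since $\Theta=\rho d-d^2/2$, the coefficient of $\kappa/2$ in (B1) is at most $-\frac23c'd^{3/2}+d^2/2$. Choosing first $d$ and then $\kappa$ small proves $e_c(\rho)<\bar e_c(\rho)$. ∎

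## Appendix C. Free energy to second order

We prove Theorem 5. Let $a_0$ be the limit of $a$, put $c=(1+a_0)/\nu$, and write $s_\rho=a+\nu a\rho$. By Lemma 1, $\psi_T=\max G_T/N+O(1/\gamma)$.

*Step 1: all informative examples may be included.* Suppose $G_T(A)\ge\max G_T-O(N/\gamma)$. In case (a), the proof of Theorem 4 gives $(r,s)=(a,s_*)+o(1)$. The derivative (A2) is positive near this point, since $T(1+s_*)=1-a^2$. In case (b), (A3) gives $a-r=o(1)$, and (A2) is positive everywhere.

In both cases, replacing $A$ by $A\cup I$ does not decrease $F_T$. By (3) and $\|\Xi\|=O(\gamma^{-1/2})$, the remaining part of $G_T/N$ changes by $O(\gamma^{-1/2}\sqrt{a-r}+1/\gamma)$. Hence
$$G_T(A\cup I)\ge G_T(A)-o(N/\sqrt\gamma).$$

*Step 2: the energy of the outliers.* Condition on $B$, $V$ and the informative examples. There are $m$ outliers, and $m/N\to\nu a/\gamma$. The sum $x_I$ of the informative examples satisfies $\gamma|x_I|^2/N^2\to a+a^2$ by the law of large numbers.

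Rotate $x_I$ onto the first axis. The coordinates of the outliers then form independent standard Gaussian vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^m$. If $A\supset I$ contains the outliers indicated by $u\in\{0,1\}^m$, then
$$\Big|\sum_{\mu\in A}x^\mu\Big|^2=|x_I|^2+2|x_I|\,\zeta_1\cdot u+\sum_{l=1}^N(\zeta_l\cdot u)^2 .$$
Define
$$\tilde K(u)=\sqrt c\,\zeta_1\cdot u+\sum_{l=2}^ND_l(u),\qquad D_l(u)=\frac{(\zeta_l\cdot u)^2-|u|^2}{2\sqrt{m(N-1)}} .$$
The term $(\zeta_1\cdot u)^2$ is w.h.p. at most $2m^2$, so it contributes $O(1/\gamma)$ to $|v_A|^2$. Also $|x_I|^2/(mN)=c+o(1)$. Uniformly in $u$, with $\rho=\sum u_i/m$, we get
$$\frac{G_T(A)}N=\frac12F_T(a,s_\rho)+\frac{(\nu a)^{3/2}}{(1+s_\rho)\sqrt\gamma}\,\frac{\tilde K(u)}m+o(\gamma^{-1/2}).\tag{C1}$$

*Step 3: replacement by Gaussian couplings.* We use Lindeberg's method, as in [21]. The process
$$D_l'(u)=\frac1{\sqrt{2m(N-1)}}\sum_{i,j}g^l_{ij}u_iu_j$$
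has the same mean and covariance as $D_l$. Replacing every $D_l$ by an independent $D'_l$ turns $\tilde K$ into a copy of $K_m$.

On a fixed slice, approximate the maximum by $\kappa^{-1}\ln\sum_ue^{\kappa\tilde K(u)}$ with $\kappa=(N/m)^{1/6}$. The error is at most $m\ln2/\kappa$. Now replace the terms one at a time. Let $\langle\cdot\rangle$ be the Gibbs average with the $l$-th term removed, and put $f(t)=\ln\langle e^{tZ}\rangle$, where $Z=\kappa D_l$ or $Z=\kappa D_l'$.

The expectations of $f'(0)$ and $f''(0)$ agree for the two choices. For $0\le t\le1$, Jensen's inequality gives
$$|f'''(t)|\le C\,\langle|Z|^3e^{|Z|}\rangle\,\langle e^{|Z|}\rangle .$$
Each $Z(u)$ is a standard Gaussian or a centred $\chi_1^2$ variable, multiplied by a factor at most $\kappa\sqrt{m/N}=(m/N)^{1/3}$. This factor is small for large $\gamma$, so the Cauchy–Schwarz inequality gives $\mathbb E|f'''(t)|\le Cm/N$. Summing over $l$ and dividing by $\kappa$, we find that the expected maxima of $\tilde K$ and $K_m$ on any slice differ by at most $Cm(m/N)^{1/6}$.

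The squared gradient of the maximum of $\tilde K$ with respect to the $\zeta_l$ is at most $cm+m\|(\zeta_l)_{l\ge2}\|^2/(N-1)$. By the Gaussian Poincaré inequality, the maximum has variance $O(m)$. Moreover, the singular value bounds [8] give w.h.p.
$$|\tilde K(u)-\tilde K(u')|\le C\sqrt m\,|u-u'|\quad\text{for all }u,u' .$$
Apply Chebyshev's inequality on a finite grid of densities and use this continuity between grid points. It follows that $m^{-1}\max_{\sum u_i=j}\tilde K(u)=e_c(j/m)+o(1)$, uniformly in $j$. With Step 1 and (C1),
$$\psi_T=\max_{0\le\rho\le1}\left\{\frac12F_T(a,s_\rho)+\frac{(\nu a)^{3/2}e_c(\rho)}{(1+s_\rho)\sqrt\gamma}\right\}+o(\gamma^{-1/2}).\tag{C2}$$

*Step 4: parts (a) and (b).* In case (a), the first term of (C2) has the unique maximizer $\rho_*$, and $e_c$ is continuous. This proves (a). In case (b),
$$\frac12F_0(a,s_\rho)=\frac12+\frac{\sigma}{(2+\nu\rho)\sqrt\gamma}+O(1/\gamma),$$
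which gives the stated formula. By Lemma 1, Step 1 applies to $A(J_0)$. Its density of outliers therefore attains the maximum in (b) up to $o(1)$, and so lies within $o(1)$ of a maximizer.

The ratio $\phi(t_\rho)/\min(\rho,1-\rho)$ diverges at both ends of $[0,1]$. By the lower bound in Lemma 3, neither endpoint is a maximizer.

*Step 5: the replica symmetric value.* For $v\in\{0,1\}$ we have $1+e^y\ge e^{vy}$, and hence $\Lambda(h)\ge v(h+\gamma z/2)$ for all $T\ge0$. Fix $\rho\in(0,1)$ and write $s=s_\rho$. Choose $v=1$ exactly when $V=1$ or $g>t_\rho$. The expression in braces in (5) is then at least
$$P(z)+aR-\frac{(1+s)Q}2+\nu a\,\phi(t_\rho)\sqrt{\frac q\gamma}-\frac{\eta s}\gamma,\qquad P(z)=\frac{Q-R^2}{2z}+\frac T2\ln z+\frac{sz}2 .$$
Take
$$z_*=\frac1{1+s},\qquad R=az_*,\qquad q_*=(a^2+s)z_*^2,\qquad Q=q_*+Tz_* .$$
Then $Q-R^2=sz_*^2+Tz_*$, which gives
$$P(z)-P(z_*)\ge\frac{s(z-z_*)^2}{2z},\qquad P(z_*)+aR-\frac{(1+s)Q}2=\frac12F_T(a,s).$$

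If $T=0$, then $q=q_*$ for every $z$. If $T>0$, then $z\le Q/T$ and $\sqrt q\ge\sqrt{q_*}-T|z-z_*|/\sqrt{q_*}$. In either case, the infimum of our lower bound over $z$ is at most $O(1/\gamma)$ below its value at $z_*$. Since $a^2+s=\nu a\,[(1+a)/\nu+\rho]$, we conclude that
$$\bar\psi_T\ge\frac12F_T(a,s_\rho)+\frac{(\nu a)^{3/2}\,\bar e_c(\rho)}{(1+s_\rho)\sqrt\gamma}-o(\gamma^{-1/2}).$$
Take $\rho=\rho_*$ in case (a), and a maximizer in case (b). These lie in $(0,1)$, where $\bar e_c>e_c$ by Lemma 3. Comparison with (a) and (b) proves (c). ∎

## References

[1] R. Dietrich and M. Opper, Statistical mechanics of learning in the presence of outliers, arXiv:cond-mat/9803316 (1998).

[2] L. Miolane, Fundamental limits of low-rank matrix estimation: the non-symmetric case, arXiv:1702.00473 (2017).

[3] M. Ndaoud, Sharp optimal recovery in the two component Gaussian mixture model, *Ann. Statist.* 50 (2022).

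[4] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory, The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it, arXiv:2602.09936 (2026).

[5] Hartigan-EM: one-sample profiled updates for expectation-maximization, arXiv:2612.28302 (2026).

[6] D. J. C. MacKay, Comparison of approximate methods for handling hyperparameters, *Neural Comput.* 11 (1999).

[7] V. Serov, A. Balanov and T. Bendory, The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures, arXiv:2605.02448 (2026).

[8] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces* I (2001), Theorem II.13.

[9] D. Sherrington and S. Kirkpatrick, Solvable model of a spin-glass, *Phys. Rev. Lett.* 35 (1975).

[10] D. Panchenko, Free energy in the generalized Sherrington–Kirkpatrick mean field model, *Rev. Math. Phys.* 17 (2005).

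[11] A. P. Dempster, N. M. Laird and D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, *J. R. Stat. Soc.* B 39 (1977).

[12] M. Advani and S. Ganguli, An equivalence between high dimensional Bayes optimal inference and M-estimation, *Adv. Neural Inf. Process. Syst.* 29 (2016).

[13] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, *Ann. Statist.* 50 (2022).

[14] H. Nishimori, *Statistical Physics of Spin Glasses and Information Processing*, Oxford University Press (2001).

[15] A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* 45 (2017).

[16] J. Bretagnolle and C. Huber, Estimation des densités: risque minimax, *Z. Wahrsch. Verw. Gebiete* 47 (1979).

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018), Theorem 7.2.11.

[18] F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, *Commun. Math. Phys.* 230 (2002).

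[19] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, *Commun. Math. Phys.* 233 (2003).

[20] F. L. Toninelli, About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean field spin glass model, *Europhys. Lett.* 60 (2002).

[21] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213 (2005).
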